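\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dt}{\Delta t}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]

\title[One Switching Sequence for All Initial Values]{Forward Euler With One Switching Sequence for All Initial Values: Sharp Mean Square Constants, and a Gap Between Paths and Reachable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Sandberg showed that the Forward Euler method for nonconvex Lipschitz differential inclusions converges with rate one, for reachable sets and for paths. For $M$ smooth vector fields he obtained an error constant linear in $M$. We study these results when one switching sequence has to serve all initial values in the unit cube of $\R^d$. Here $d\ge2$ is fixed, and the fields have uniformly bounded derivatives up to order $s\ge1$. For reachable sets, in mean square over the initial values, the worst case constant has exact order $M^{(d-2s)/(2d-2)}$ if $d>2s$, $\sqrt{\log M}$ if $d=2s$, and $1$ if $d<2s$. When $d=2s$, paths are strictly harder to approximate: their constant is at least of order $\log M$. In particular, we construct a Lipschitz inclusion in the plane, with infinitely many fields, whose path error has exact order $\dt\log(1/\dt)$, while the mean square error of its reachable sets is $O(\dt\sqrt{\log(1/\dt)})$.
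\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
In this paper we ask how far the convergence results in \cite{S1,S2} can be strengthened. We consider the differential inclusion
\begin{equation}\label{DI}
x'(t)\in F\big(x(t)\big),\qquad F(x)=\{f_i(x)\}_{i\in I},
\end{equation}
in $\R^d$, for $0\le t\le1$, where $I$ is finite or countable. With $\dt=1/N$ and $t_n=n\dt$, the Forward Euler scheme reads
\begin{equation}\label{FE}
\xi_{n+1}=\xi_n+\dt\,f_{i_n}(\xi_n),\qquad n=0,\dots,N-1.
\end{equation}
We call $\mathbf i=(i_0,\dots,i_{N-1})$ a switching sequence.

For any bounded Lipschitz $F$ with compact values, Sandberg \cite{S1} proved that the reachable sets of the scheme converge with rate one. In \cite{S2} he made two improvements. The convergence holds for whole paths, with the same constant. Moreover, if $F$ consists of $M\ge d+1$ fields with Lipschitz Jacobians, the leading constant is at most linear in $M$.

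In these results the switching sequence depends on the initial value. The next strengthening to ask for is that one sequence works for a whole set of initial values. This is what is needed when the initial state is unknown, or when one signal steers many copies of a system. We examine both of Sandberg's improvements under this requirement.

We need some notation. The integers $d\ge2$ and $s\ge1$ are fixed, and $c,C$ are positive constants that depend only on them. We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, and $Q=[0,1]^d$. By $\|g\|_s$ we mean the largest $L^\infty(\R^d)$ norm of a weak derivative, of order $0,\dots,s$, of a component of $g$. A \emph{system} is a finite or countable family $\{f_i\}$ with
\begin{equation}\label{norm}
\|f_i\|_s\le1\qquad\text{for all }i\in I.
\end{equation}
Thus $s=1$ is the Lipschitz case, and $s=2$ is the smooth case of \cite{S2}.

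A control is a measurable function $u:[0,1]\to I$. Let $X(t,x)$ solve $\partial_tX=f_{u(t)}(X)$ with $X(0,x)=x$, let $\xi_n(x)$ solve \eqref{FE} with $\xi_0=x$, and put
\[
E_n(x)=X(t_n,x)-\xi_n(x).
\]
The errors for reachable sets and for paths are
\[
R_p=\sup_u\,\max_{0\le n\le N}\,\inf_{\mathbf i}\,\|E_n\|_{L^p(Q)},\qquad
P_p=\sup_u\,\inf_{\mathbf i}\,\Big\|\max_{0\le n\le N}|E_n|\Big\|_{L^p(Q)}.
\]
Both increase with $p$, and $R_p\le P_p$. Every solution of \eqref{FE} is uniformly within $C\dt$ of the flow of the corresponding piecewise constant control. Hence, up to $C\dt$, the number $R_p$ is the largest Hausdorff distance in $L^p(Q)$ between the exact and the discrete sets of reachable maps.

The usual way to obtain a common switching sequence is to round the time spent with each field, as in \cite{SBD}. With the rounding in \cite{Tijdeman} this gives $P_\infty\le CM\dt$. Related estimates for neural differential equations are found in \cite{Elam}. The underlying problem is to balance partial sums of vectors. In $\R^d$ this can be done within $C\sqrt d$, by the recent preprint \cite{OpenAI}. Our vectors, however, are functions of the initial value, so bounds in terms of their dimension alone do not apply.

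In section \ref{results} we determine the worst case order of $R_2$ for all $M$ and $N$. For the smooth fields of \cite{S2}, the constant in front of $\dt$ is bounded if $d\le3$, has order $\sqrt{\log M}$ if $d=4$, and has order $M^{(d-4)/(2d-2)}$ if $d\ge5$. When $d>2s$ and $M$ is unrestricted, the rate is $1/2+s/d$. Exponents of this kind are familiar from the approximation of convex hulls, see \cite{Matousek,Siegel}. The dependence on $M$ has a dynamical origin: transport by the flow makes $M$ fields act like $M^{d/(d-1)}$ different functions.

We also show that, when $d=2s$, the step from reachable sets to paths costs a factor $\sqrt{\log N}$ if $M$ is unrestricted. Section \ref{random} contains the result needed for the upper bounds, and section \ref{examples} contains the two main examples.

\section{The Results}\label{results}
Let $N\ge2$ and $2\le M\le\infty$. We define
\[
\nu=\min\big\{N,\,M^{d/(d-1)}\big\},\qquad
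\Lambda=\begin{cases}
1,&d<2s,\\
\sqrt{\log\nu},&d=2s,\\
\nu^{1/2-s/d},&d>2s.
\end{cases}
\]
For a random number or vector $Y$, the subgaussian norm $\|Y\|_{\psi_2}$ is the infimum of all $a>0$ with $\E\exp(|Y|^2/a^2)\le2$.

We will use two estimates for the error. Given a control $u$, let $\lambda_k(i)$ be the fraction of $[t_k,t_{k+1}]$ on which $u=i$, and put
\begin{equation}\label{S}
g_{i,t}(x)=f_i\big(X(t,x)\big),\qquad
S_n=\sum_{k<n}\Big(\sum_i\lambda_k(i)g_{i,t_k}-g_{i_k,t_k}\Big).
\end{equation}
Since the fields are bounded and Lipschitz,
\[
E_n=\dt\,S_n+\dt\sum_{k<n}\Big(f_{i_k}\big(X(t_k,\cdot)\big)-f_{i_k}(\xi_k)\Big)+O(\dt).
\]
The discrete Gronwall inequality therefore gives, at every $x$,
\begin{equation}\label{gronwall}
|E_n|\le C\dt\Big(1+|S_n|+\dt\sum_{k<n}|S_k|\Big).
\end{equation}
For the second estimate, let
\[
z_i(n)=\sum_{k<n}\lambda_k(i)-\#\{k<n:i_k=i\},\qquad Y_n=\sum_iz_i(n)f_i.
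\]
Up to time $t_n$ both trajectories stay within $Ct_n$ of $x$. Evaluating all fields at $x$ thus changes $E_n(x)$ by at most $Ct_n^2$, and so
\begin{equation}\label{short}
|E_n-\dt\,Y_n|\le C\dt\qquad\text{for }n\le\sqrt N.
\end{equation}

The result for reachable sets comes first.

\begin{thm}\label{reach}
Every system with at most $M$ fields satisfies
\[
R_2\le C\Lambda\,\dt,\qquad R_\infty\le C\Lambda\sqrt{\log\nu}\,\dt.
\]
Conversely, for every $M$ and $N$ there is a system with at most $M$ fields for which
\[
R_2\ge c\Lambda\,\dt.
\]
For finite $M$, one such system serves all $N\ge M^2$.
\end{thm}
\begin{proof}
Fix a control. By Theorem \ref{sequence} there is a random switching sequence such that
\begin{equation}\label{subg}
\|S_n(x)\|_{\psi_2}\le C\Lambda,\qquad
\|S_n(x)-S_n(y)\|_{\psi_2}\le C\nu|x-y|^{1/4}
\end{equation}
for all $n\le N$ and $x,y\in Q$. The first bound and \eqref{gronwall} give $\E|E_n(x)|^2\le C\Lambda^2\dt^2$. Integration over $Q$ proves the bound for $R_2$.

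In the pseudometric $\|S_n(x)-S_n(y)\|_{\psi_2}$, the cube has diameter at most $C\Lambda$. For $\varepsilon\le C\Lambda$ it is covered by $(C\nu/\varepsilon)^{4d}$ balls of radius $\varepsilon$. Dudley's entropy bound (see \cite[Section 8.1]{Vershynin}) gives
\[
\E\sup_Q|S_n|\le C\Lambda+C\int_0^{C\Lambda}\sqrt{\log(C\nu/\varepsilon)}\,d\varepsilon\le C\Lambda\sqrt{\log\nu}.
\]
With \eqref{gronwall} this proves the bound for $R_\infty$.

For the lower bound we use Theorem \ref{drift}. With $m=1$ it gives $R_2\ge c\dt$, which settles the case $d<2s$ and the case of bounded $\nu$. If $d>2s$, let $m$ be the largest power of two with $m^{d-1}\le M-1$ and $m^d\le N$. Then $(2m)^d\ge\nu$, and Theorem \ref{drift} gives $R_2\ge c\Lambda\dt$.

If $d=2s$, let $m$ be the largest integer with $m^d\le\min\{M-1,\sqrt N\}$. Take the zero field together with
\[
f_k(x)=(2\pi|k|)^{-s}\cos(2\pi k\cdot x)\,e_1,\qquad k\in\{1,\dots,m\}^d.
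\]
Let $u$ first use each $f_k$ for half a step, and then use the zero field. For $n=m^d$ and any switching sequence, all the numbers $z_k(n)$ lie in $\frac12+\mathbb Z$. By orthogonality,
\[
\|Y_n\|_{L^2(Q)}^2\ge c\sum_k|k|^{-d}\ge c\log m.
\]
For large $\nu$ we have $\log m\ge c\log\nu$, and \eqref{short} gives the lower bound. If $N\ge M^2$, none of these choices depends on $N$.
\end{proof}

The constants must be allowed to depend on $d$. To see this, take the $M=d+1$ fields $f_0=0$, $f_d=e_d$, and $f_i=\sin(x_i-\frac12)e_d$ for $1\le i<d$. Let $N\ge d$, and let $u$ use each of $f_1,\dots,f_{d-1}$ for half a step. Then $E_N=\dt\,Y_N$, and at a suitable corner of $Q$ we have $|E_N|\ge(M-2)\dt/5$. Thus a bound for $R_\infty$ that is valid in all dimensions has to grow linearly in $M$, as the bound in \cite{S2} does.

We now turn to paths.

\begin{thm}\label{paths}
Every system with at most $M$ fields satisfies
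\[
P_\infty\le C\Lambda\sqrt{\log N}\,\dt.
\]
If $d=2s$, then for every $M\le\infty$ there is a system with at most $M$ fields, independent of $N$ and with $F$ compact valued, such that
\[
P_1\ge c\,(\log\nu)\,\dt\qquad\text{whenever }\nu\ge C.
\]
\end{thm}
\begin{proof}
We use the same random sequence as before. The function $S_n$ is $CN$-Lipschitz, so up to an additive constant its supremum over $Q$ is attained on the grid of mesh $1/N$. A union bound over the grid and over $n$, based on \eqref{subg}, gives
\[
\E\max_n\sup_Q|S_n|\le C\Lambda\sqrt{\log N}.
\]
The upper bound follows from \eqref{gronwall}.

For the lower bound, take the system in Theorem \ref{riesz}, and keep the zero field and the levels $j$ with $2\cdot8^{jd}\le M$. Level $j$ has at most $8^{jd}$ fields, so at most $M$ fields remain. Let $J$ be the largest integer with $2\cdot8^{2Jd}\le\min\{M,\sqrt N\}$. This minimum is at least $\sqrt\nu$, so $J\ge c\log\nu$ for large $\nu$. The control in Theorem \ref{riesz} uses only fields that were kept, and hence $P_1\ge cJ\dt$.
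\end{proof}

For $d=2$, $s=1$ and $M=\infty$, the two theorems give one bounded Lipschitz inclusion in the plane for which, when $N$ is large,
\[
R_2\le C\dt\sqrt{\log N},\qquad
c\,\dt\log N\le P_1\le P_2\le P_\infty\le C\dt\log N.
\]
More generally, when $d=2s$ the worst case order of the path error is determined whenever $N$ is bounded by a fixed power of $M$. In the remaining cases we determine it only up to a factor $\sqrt{\log N}$. The worst case order of $R_\infty$ is determined up to a factor $\sqrt{\log\nu}$.

\section{The random switching sequence}\label{random}
Here we prove \eqref{subg}. We will use the following theorem of Kulkarni, Reis and Rothvoss \cite{KRR}, which builds on work of Banaszczyk \cite{Ban}.

\begin{thm}\label{krr}
There is an absolute constant $C_0$ with the following property. For any finite sequence $v_1,\dots,v_n$ in the unit ball of a Hilbert space, there are random signs $\epsilon_1,\dots,\epsilon_n$ such that
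\[
\Big\|\sum_{k\le l}\epsilon_k\langle v_k,\ell\rangle\Big\|_{\psi_2}\le C_0|\ell|
\]
for every $l\le n$ and every vector $\ell$.
\end{thm}

\begin{thm}\label{sequence}
For every system with at most $M$ fields and every control, there is a random switching sequence for which the sums \eqref{S} satisfy \eqref{subg}.
\end{thm}
\begin{proof}
Let $m=\lceil\nu^{1/d}\rceil$. Then $\nu\le m^d\le C\nu$ and $m^{d/2-s}\le C\Lambda$.

\emph{Step 1.} We split $g_{i,t}$ into low and high frequencies. First,
\begin{equation}\label{reg}
\|g_{i,t}\|_s\le C,\qquad \|g_{i,t}-g_{i,t'}\|_{s-1}\le C|t-t'|.
\end{equation}
Indeed, for smooth fields the variational equations and Gronwall's inequality bound the $x$-derivatives of $X$ of orders $1,\dots,s$. Then \eqref{reg} follows from the chain rule and the identity $\partial_tg_{i,t}=(f_i'f_{u(t)})\circ X(t,\cdot)$. The constants depend only on \eqref{norm}, so mollification gives the general case.

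Multiply $g_{i,t}$ by a fixed smooth cutoff which equals one on $Q$ and is supported in $(-1,2)^d$. Extend the product $2\pi$-periodically, and call the result $\gamma_{i,t}$. It also satisfies \eqref{reg}.

Let $\eta$ be a real Schwartz function whose Fourier transform equals one near the origin and is supported in the unit ball. Let $V$ be convolution with $m^d\eta(m\,\cdot)$. The moments of $\eta$ of positive order vanish, so Taylor's formula gives $\|h-Vh\|_0\le Cm^{-a}\|h\|_a$ for $a=0,\dots,s$. Hence the remainder $r_{i,t}=\gamma_{i,t}-V\gamma_{i,t}$ satisfies
\begin{equation}\label{rem}
\begin{gathered}
|r_{i,t}|\le Cm^{-s},\qquad |r_{i,t}-r_{i,t'}|\le Cm^{1-s}|t-t'|,\\
|r_{i,t}(x)-r_{i,t}(y)|\le C|x-y|.
\end{gathered}
\end{equation}

\emph{Step 2.} Consider any list of $n\ge N$ functions of the form $g_{i,t}$. We claim that there are vectors $v_1,\dots,v_n$ in the unit ball of a Hilbert space with the following property. For each component and each $x\in Q$ there is a vector $\ell(x)$ such that this component of the $k$th function equals $\langle v_k,\ell(x)\rangle$ for all $k$, and
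\begin{equation}\label{ell}
|\ell(x)|\le C\Lambda\sqrt{n/N},\qquad
|\ell(x)-\ell(y)|\le C\nu\sqrt{n/N}\,|x-y|^{1/4}.
\end{equation}
By taking direct sums and rescaling, it is enough to represent $V\gamma_{i,t}$ and $r_{i,t}$ separately, with $|v_k|\le C$.

For the first part, use the space of $\R^d$-valued trigonometric polynomials with frequencies $|q|\le m$, with squared norm $\sum_q(1+|q|)^{2s}|\hat h(q)|^2$. By \eqref{reg}, the vector $V\gamma_{i,t}$ has norm at most $C$. Let $\ell(x)$ represent evaluation of the given component at $x$. Then
\[
|\ell(x)|^2\le\sum_{|q|\le m}(1+|q|)^{-2s}\le C\Lambda^2,\qquad
|\ell(x)-\ell(y)|\le Cm\Lambda|x-y|.
\]
Since $m\Lambda\le C\nu$, this gives \eqref{ell}.

For the remainder, let $r_{i,t}$ now denote the given component. There are two cases.
\begin{enumerate}
\item $\nu=N$. Let $v_k$ be the $k$th unit vector of $\R^n$, and let $\ell(x)$ list the values of the $n$ remainders at $x$. By \eqref{rem}, $|\ell(x)|\le C\sqrt n\,m^{-s}$ and $|\ell(x)-\ell(y)|\le C\sqrt n\,|x-y|$. Since $N=\nu\le m^d$, this gives \eqref{ell}.

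\item $\nu=M^{d/(d-1)}$, so that $Mm\le m^d$. Expand in time,
\[
r_{i,t}(x)=\sum_{q\ge0}b_{iq}(x)\cos(\pi qt),
\]
and put $w_q=1+q/m$. We represent $r_{i,t}$ in $\ell^2(I\times\{0,1,\dots\})$ by
\[
v=\big(\delta_{ij}\,m^{-1/2}w_q^{-3/4}\cos(\pi qt)\big)_{j,q},\qquad
\ell(x)=\big(m^{1/2}w_q^{3/4}b_{jq}(x)\big)_{j,q}.
\]
Here $|v|^2\le m^{-1}\sum_qw_q^{-3/2}\le3$. Suppose that a function $h$ on $[0,1]$ has cosine coefficients $b_q$, and that $|h|\le\alpha$ and $|h'|\le m\beta$, with $\alpha\le\beta$. Parseval's identity and H\"older's inequality give
\[
\sum_qw_q^{3/2}b_q^2\le\Big(\sum_qb_q^2\Big)^{1/4}\Big(\sum_qw_q^2b_q^2\Big)^{3/4}\le C\alpha^{1/2}\beta^{3/2}.
\]
We apply this with $\beta=Cm^{-s}$ to $r_{j,t}(x)$ and to $r_{j,t}(x)-r_{j,t}(y)$. By \eqref{rem},
\[
|\ell(x)|^2\le CMm^{1-2s}\le Cm^{d-2s},\qquad
|\ell(x)-\ell(y)|^2\le Cm^d|x-y|^{1/2}.
\]
Again \eqref{ell} follows.
\end{enumerate}

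\emph{Step 3.} We pass from signs to indices by repeated halving, an idea from \cite{LSV}. For a sufficiently large $\rho$, choose for each $k<N$ a list of $2^\rho$ indices whose empirical distribution is within $1/N$ of $\lambda_k$ in $\ell^1$. Replacing each $\lambda_k$ by this distribution changes $S_n$ by a function which is bounded by $C$ and is $C$-Lipschitz.

Suppose that every list has $2^j$ entries, with $j\ge1$. Apply step 2 to the $2^jN$ functions $g_{i,t_k}$, where $i$ runs through list $k$. Divide each list into pairs $(i,i')$, and order all pairs by increasing $k$. Apply Theorem \ref{krr} to the half differences of the corresponding vectors. From each pair keep $i$ if its sign $\epsilon$ is positive, and $i'$ otherwise. The average of $g_{i,t_k}$ over list $k$ then changes by
\[
2^{-j}\sum_{\text{pairs in list }k}\epsilon\,(g_{i,t_k}-g_{i',t_k}).
\]
Let $D_n$ be the sum of these changes over $k<n$. By \eqref{ell},
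\[
\|D_n(x)\|_{\psi_2}\le C2^{-j/2}\Lambda,\qquad
\|D_n(x)-D_n(y)\|_{\psi_2}\le C2^{-j/2}\nu|x-y|^{1/4}.
\]
These bounds hold conditionally on the earlier rounds, and therefore also unconditionally. After the rounds $j=\rho,\dots,1$, list $k$ contains a single index $i_k$. Summing over the rounds gives \eqref{subg}.
\end{proof}

\section{The examples}\label{examples}
We present here Theorems \ref{drift} and \ref{riesz}, which supply the lower bounds in section \ref{results}. In the first example a common drift carries every point past $m$ oscillations of each field.

\begin{thm}\label{drift}
Let $m\ge1$ be a power of two. There is a system with $m^{d-1}+1$ fields such that
\[
R_2\ge c\,m^{d/2-s}\dt\qquad\text{for all }N\ge m^d.
\]
\end{thm}
\begin{proof}
\emph{Step 1.} We define the fields. The Rudin--Shapiro signs \cite{Rudin} satisfy $|\sum_{k<m}\epsilon_ke^{2\pi\mathrm ikt}|\le\sqrt{2m}$ for all $t$. Put
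\[
\theta(t)=m^{-1/2}\sum_{k=0}^{m-1}\epsilon_k\cos(2\pi kt).
\]
Then $|\theta|\le\sqrt2$, and $|\hat\theta(k)|^2\ge1/(4m)$ for $|k|<m$.

Write $x=(x_1,y)$. Divide $[0,1]^{d-1}$ into $D=m^{d-1}$ cubes of side $1/m$, with centres $y_q$. Let $(h_{iq})$ be a Hadamard matrix of order $D$. Fix a smooth function $\psi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^{d-1}$ and equal to one on $[-\frac14,\frac14]^{d-1}$. Let $f_0=e_1$ and
\[
f_i(x)=e_1+\kappa m^{-s}\theta(x_1)\sum_qh_{iq}\psi\big(m(y-y_q)\big)\,e_2,\qquad 1\le i\le D.
\]
By Bernstein's inequality, \eqref{norm} holds if $\kappa=\kappa(d,s)>0$ is small. We also take $\kappa$ so small that the second component is at most $1/(8m)$ in absolute value.

\emph{Step 2.} Let $u$ have period $1/m$. In each period it uses each of $f_1,\dots,f_D$ for a time $\dt/2$, and it uses $f_0$ otherwise. This is possible since $N\ge m^d$. The indicator function of $\{u=i\}$ has period $1/m$, so for $i\ge1$,
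\[
\int_{\{u=i\}}\theta(x_1+t)\,dt=\dt\,\frac m2\,\hat\theta(0).
\]
Fix a switching sequence, and suppose that $|y-y_q|_\infty\le1/(8m)$. Both the exact and the discrete trajectory from $(x_1,y)$ stay in the region where the $q$th cutoff equals one. Hence
\begin{equation}\label{EN}
E_N(x_1,y)=\kappa m^{-s}\dt\sum_{i=1}^Dh_{iq}w_i(x_1)\,e_2,
\end{equation}
where
\[
w_i(x_1)=\frac m2\hat\theta(0)-\sum_{n:\,i_n=i}\theta(x_1+t_n).
\]

\emph{Step 3.} We bound $w_i$ from below by the standard positivity argument for the Fej\'er kernel, see \cite{Montgomery}. Put $a_k=\sum_{n:\,i_n=i}e^{2\pi\mathrm ikt_n}$. The kernel $\sum_{|k|<m}(1-|k|/m)e^{2\pi\mathrm ikt}$ is nonnegative and equals $m$ at $t=0$. Summing it over all differences of the times in question, and keeping only the diagonal terms, gives
\[
\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)|a_k|^2\ge ma_0.
\]
Therefore
\begin{align*}
\int_0^1w_i^2&\ge\frac1{4m}\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)\Big|a_k-\frac m2\delta_{k0}\Big|^2\\
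&\ge\frac1{4m}\Big(ma_0-ma_0+\frac{m^2}4\Big)=\frac m{16}.
\end{align*}
For each $q$, formula \eqref{EN} holds on a set of points $y$ of measure $4^{1-d}/D$. By the orthogonality of the Hadamard matrix,
\[
\|E_N\|_{L^2(Q)}^2\ge4^{1-d}\kappa^2m^{-2s}\dt^2\sum_{i=1}^D\int_0^1w_i^2\ge c\,m^{d-2s}\dt^2.\qedhere
\]
\end{proof}

When $d=2s$, each spatial scale forces an error of order $\dt$. At a fixed time these errors are orthogonal. In the next example the control is arranged so that they add up along the path. We detect this with a Riesz product, as in Hal\'asz's work on irregularities of distribution \cite{Halasz}. Here the product also selects the time at which the error is observed.

We need the following known fact, see \cite{Schechtman}. We include its short proof.

\begin{thm}\label{kashin}
There is an absolute constant $c_0\in(0,1)$ such that, for $1\le n\le c_0D$, some $D\times n$ matrix $A$ with entries $\pm1$ satisfies $|Az|_1\ge D|z|/5$ for all $z\in\R^n$.
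\end{thm}
\begin{proof}
Take independent uniform signs as entries, and fix a unit vector $z$. Each coordinate of $Az$ is subgaussian, with second moment one and fourth moment at most three. Its mean absolute value thus lies in $[1/\sqrt3,1]$. By Hoeffding's inequality for subgaussian variables, $|Az|_1/D$ lies in $[\frac12,2]$ except with probability $2e^{-c_1D}$, where $c_1>0$ is absolute. For small $c_0$, some $A$ has this property on a whole $\frac18$-net of the sphere with at most $17^n$ points. On the sphere we then get first $|Az|_1/D\le\frac{16}7$, and next $|Az|_1/D\ge\frac12-\frac27>\frac15$.
\end{proof}

\begin{thm}\label{riesz}
Let $d=2s$. There is a system, with $F$ compact valued, which consists of the zero field and of levels $j\ge j_0$ with at most $8^{jd}$ fields each, and which has the following property. If $J\ge C$ and $2\cdot8^{2Jd}\le\sqrt N$, there is a control, using only the zero field and the levels $J<j\le2J$, such that every switching sequence satisfies
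\[
\int_Q\max_n|E_n(x)|\,dx\ge cJ\dt.
\]
\end{thm}
\begin{proof}
Put $m_j=8^j$ and $n_j=\lfloor c_0m_j^d\rfloor$, and let $j_0$ be the first index with $n_j\ge1$. Let $\mathcal T_j$ be the space of real $1$-periodic trigonometric polynomials whose frequencies $k$ satisfy $|k|_\infty<3m_j$ and $|k_1|>m_j$. All integrals are over $Q$.

\emph{Step 1.} We construct $p_{j,1},\dots,p_{j,n_j}\in\mathcal T_j$ with $|p_{j,l}|\le1$, such that for each $z\in\R^{n_j}$ there is a $\sigma\in\mathcal T_j$ with
\begin{equation}\label{dual}
|\sigma|\le1,\qquad\int\sigma\sum_lz_lp_{j,l}\ge c|z|.
\end{equation}
Write $m=m_j$ and $\phi(t)=m^{-1}\sum_{|k|<m}(1-|k|/m)e^{2\pi\mathrm ikt}$. The $m$ translates $\phi(t-q/m)$ are nonnegative and sum to one. Their Gram matrix $G$ in $L^2(0,1)$ has nonnegative entries, column sums $1/m$, and diagonal entries $(2m^2+1)/(3m^3)\ge2/(3m)$. Hence $|Ga|_1\ge|a|_1/(3m)$ for every $a\in\R^m$.

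For an array $a$ indexed by $q\in\{0,\dots,m-1\}^d$, put
\[
T(a)=\cos(4\pi mx_1)\sum_qa_q\prod_{r=1}^d\phi(x_r-q_r/m).
\]
Then $T(a)\in\mathcal T_j$ and $|T(a)|\le|a|_\infty$. The sum has degree less than $m$ in $x_1$, so $\int T(a)T(b)=\frac12\,b\cdot G^{\otimes d}a$. Let $b$ be the array of signs of $G^{\otimes d}a$. Using the bound for $G$ in each of the $d$ indices, we get
\[
\int T(a)T(b)\ge\tfrac12(3m)^{-d}|a|_1.
\]
Take $A$ from Theorem \ref{kashin}, with $D=m^d$ and $n=n_j$, and let $p_{j,l}$ be the image under $T$ of its $l$th column. Then \eqref{dual} holds with $a=Az$ and $\sigma=T(b)$.

\emph{Step 2.} We define the system and the control. With $\kappa=(6\pi)^{-s}$, level $j$ consists of the fields
\[
f_{j,l}(x)=\kappa m_j^{-s}p_{j,l}(x)\,e_1+\kappa j^{-s}\cos(2\pi jx_1)\,e_2,\qquad1\le l\le n_j.
\]
Bernstein's inequality gives \eqref{norm}. The fields tend to zero as $j\to\infty$, so $F(x)$ is compact. The second component will count how often each level is used.

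Let $B_j$ be the piece of control lasting $n_j$ steps which, in step $l$, uses $f_{j,l}$ for half of the step and the zero field for the other half. Assume that $J\ge j_0$. Let $W_J$ be empty, and define by concatenation
\[
W_j=W_{j-1}\,B_j\,W_{j-1},\qquad J<j\le2J.
\]
The control $u$ is $W_{2J}$, followed by the zero field. The number of steps in $W_{2J}$ is $\sum_{j=J+1}^{2J}2^{2J-j}n_j\le2\cdot8^{2Jd}\le\sqrt N$.

Fix a switching sequence. By \eqref{short} it suffices to prove, for large $J$, that
\[
\mathcal E:=\int\max_{n\le\sqrt N}|Y_n|\ge cJ.
\]
We may assume that $\mathcal E\le J$. The first component of $Y_n$ is the finite sum $\kappa\sum_jH_j(n)$, where
\[
H_j(n)=m_j^{-s}\sum_lz_{j,l}(n)\,p_{j,l}\in\mathcal T_j.
\]

\emph{Step 3.} We show that the scheme can hardly use a level out of turn. Integrating the second component of $Y_n$ against $\cos(2\pi jx_1)$ gives
\[
\Big|\sum_lz_{j,l}(n)\Big|\le Cj^s\mathcal E\le CJ^{s+1}\qquad\text{for }j\le2J,\ n\le\sqrt N.
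\]
Suppose that $J<j\le2J$, that $n,n'\le\sqrt N$, and that $u$ does not use level $j$ between $t_n$ and $t_{n'}$. Then the scheme uses that level at most $CJ^{s+1}$ times in this interval. Consequently
\begin{equation}\label{frozen}
|H_j(n)-H_j(n')|\le\delta:=CJ^{s+1}8^{-J}.
\end{equation}

\emph{Step 4.} Let $\omega_{J+1},\dots,\omega_{2J}$ be independent uniform signs. Inside $W_{2J}$, select the first copy of $W_{2J-1}$ if $\omega_{2J}=-1$, and the second copy otherwise. Continue inside the selected copy with $\omega_{2J-1}$, and so on. We end at an empty piece, that is, at a step number $n(\omega)$.

Let the middle block $B_j$ of the selected copy of $W_j$ begin at step $a_j^-$ and end at step $a_j^+$. These numbers depend only on $\omega_{j+1},\dots,\omega_{2J}$. Between $n(\omega)$ and $a_j^{\omega_j}$ the control does not use level $j$. Thus, by \eqref{frozen},
\begin{equation}\label{replace}
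\big|H_j(n(\omega))-H_j(a_j^{\omega_j})\big|\le\delta.
\end{equation}
On the other hand, $z_{j,l}(a_j^+)-z_{j,l}(a_j^-)\in\frac12+\mathbb Z$ for every $l$. By \eqref{dual} there is a $\sigma_j\in\mathcal T_j$, depending only on $\omega_{j+1},\dots,\omega_{2J}$, with $|\sigma_j|\le1$ and
\begin{equation}\label{gain}
\int\sigma_j\big(H_j(a_j^+)-H_j(a_j^-)\big)\ge c\,m_j^{-s}\sqrt{n_j}\ge c.
\end{equation}
The last inequality is where $d=2s$ is used.

\emph{Step 5.} Consider the Riesz product
\[
\Pi=\prod_{j=J+1}^{2J}(1+\omega_j\sigma_j)\ge0.
\]
Averaging over $\omega_{J+1},\omega_{J+2},\dots$, in this order, shows that $\E\,\Pi(x)=1$ for every $x$. Therefore
\begin{equation}\label{test}
\mathcal E\ge\kappa\sum_{j\ge j_0}\E\int\Pi\,H_j(n(\omega)).
\end{equation}

The product of the factors with index less than $i$ has frequencies with $|k_1|<\frac{24}7m_{i-1}$. After multiplication by an $h\in\mathcal T_j$ with $j<i$, the frequencies still satisfy $|k_1|<(3+\frac{24}7)m_{i-1}<m_i$. The result is thus orthogonal to $\sigma_i$. It follows that, in $\int\Pi h$, all factors with index greater than $j$ can be removed, starting with the largest index.

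For $j\le J$ this gives $\int\Pi h=\int h=0$. For $j>2J$ we also have $\int\Pi h=0$, since $\Pi$ and $h$ have no frequency in common. Only the terms with $J<j\le2J$ remain in \eqref{test}.

In such a term, replace $H_j(n(\omega))$ by $H_j(a_j^{\omega_j})$. By \eqref{replace} this changes the term by at most $\delta$. Remove the factors with index greater than $j$, as above. Then remove those with index less than $j$ by averaging over $\omega_{J+1},\dots,\omega_{j-1}$; neither $\sigma_j$ nor $H_j(a_j^{\omega_j})$ depends on these signs. Since $H_j$ has mean zero, what remains is
\[
\E\int(1+\omega_j\sigma_j)H_j(a_j^{\omega_j})
=\frac12\,\E\int\sigma_j\big(H_j(a_j^+)-H_j(a_j^-)\big)\ge c,
\]
by \eqref{gain}. Hence $\mathcal E\ge\kappa J(c-\delta)$. Since $\delta\to0$ as $J\to\infty$, the theorem follows.
\end{proof}

\end{document}
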